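# Optimal Round Complexity of Quantized Federated Learning at Every Level of Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over wireless links must cope with quantized uploads, partial participation, unequal local computation and heterogeneous data. The guarantee of Wang et al. for their FedQVR algorithm covers all four. It needs order $\frac{NL\Delta}{m\epsilon}(1+\frac{\sigma^2}{K\epsilon})$ rounds to bring the squared gradient norm to $\epsilon$, when $m$ of $N$ devices are active and each draws $K$ stochastic gradients. This bound uses the smoothness constant $L$ for negative as well as positive curvature. We let $\ell\le L$ bound the negative curvature of the local losses, which is no restriction since $\ell=L$ is always valid. For balanced weights and small $\epsilon$, we prove that the optimal number of rounds is
$$\Theta\Big(\frac{\sqrt{\ell L}\,\Delta}{\epsilon}\Big(1+\frac{\sqrt N}{m}\Big)+\frac{\ell\Delta\sigma^2}{mK\epsilon^2}\Big),$$
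with no logarithmic factor. The upper bound is attained by a new algorithm, FedQAcc, which also allows arbitrary weights and arbitrarily coarse unbiased quantizers. The lower bound holds for all randomized algorithms, including those that take local steps. With exact gradients, the dependence on the quantization variance is optimal too.

## I. Introduction

In FL, a server trains a model on data that remain on edge devices [2]. Over wireless links only a few devices take part in a round, their uploads are quantized, and they differ in both data and computing power. The number of communication rounds is then the main cost of training.

Wang, Xu, You, Shao and Quek [1] proposed FedQVR for this setting. They proved that it converges for smooth nonconvex losses without any assumption on data heterogeneity. Their bound is proportional to the smoothness constant $L$, as are the sharper bounds for related algorithms [4], [5], [8].

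Negative curvature can be much smaller than $L$. For a convex loss with a nonconvex regularizer, only the regularizer contributes to it. For a convex loss applied to a nonlinear model, the Gauss–Newton part of the Hessian contributes nothing to it. On a single machine, curvature in $[-\ell,L]$ allows $L$ to be replaced by $\sqrt{\ell L}$ [9].

The usual route to this gain solves about $\ell\Delta/\epsilon$ convex subproblems. With heterogeneous devices, the standard solvers hear from essentially every device in each subproblem, which can cancel the gain. We show that this cost can be avoided, and we determine the optimal complexity for every $0<\ell\le L$.

### A. Contributions

- We propose FedQAcc and prove a round bound for it (Theorem 1). For balanced weights, it improves the noise-free term of [1, Theorem 1] by a factor of order $\sqrt{L/\ell}\,\min\{\sqrt N,N/m\}$. It improves the noise term by a factor of order $NL/\ell$.
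- We prove a matching lower bound for all randomized algorithms (Theorem 2). As a special case, finite sums of $L$-smooth, $\ell$-weakly convex components require $\Omega(\sqrt{N\ell L}\,\Delta/\epsilon)$ gradient queries. To our knowledge, this was previously available only for $\ell=O(L/N)$ and linear-span algorithms [22], and for $\ell\asymp L$ [23].

Table I compares the bounds.

**Table I.** Rounds for balanced weights, without constants and initialization terms. Here $\omega$ is the quantization variance and $A=1+(1+\omega)\sqrt N/m$.

| Method | Coefficient of $\Delta/\epsilon$ | Coefficient of $\Delta\sigma^2/(mK\epsilon^2)$ |
|---|---|---|
| FedQVR [1], $\omega\le1$ | $LN/m$ | $NL$ |
| SCALLION [4] (also has an $\epsilon^{-3/2}$ term) | $(1+\omega)LN/m$ | $(1+\omega)L$ |
| SCAFFOLD-M [5], $\omega=0$ | $L(1+N^{2/3}/m)$ | $L$ |
| DASHA-PP [8], $\sigma=0$ | $LA$ | – |
| **Theorem 1** | $\sqrt{\ell L}\,A$ | $(1+\omega)\ell$ |
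| **Lower bound, Theorem 2** | $\sqrt{\ell L}\,A$ | $\ell$ |

**Synopsis**: Section II discusses earlier work and Section III sets up the model. Section IV gives the algorithm and its guarantee, Section V gives the lower bound, and Section VI concludes. All proofs are in the supplementary materials.

## II. Related works

**Compressed and heterogeneity-robust FL:** SCAFFOLD [3] and its momentum variant [5] remove heterogeneity assumptions by means of control variates. Learning control variates from quantized differences is due to DIANA [6], and is used in SCALLION [4], in FedQVR and here. MARINA [7] and DASHA-PP [8] obtain the factor $\sqrt N$ by sending gradient differences. Their stochastic versions assume mean-squared smoothness of the sample gradients, which neither [1] nor this paper assumes.

**Acceleration under weak convexity:** Inexact proximal-point methods give the dependence $\sqrt{\ell L}$ up to logarithms [9], [10], and [18] removes the logarithm on a single machine. For finite sums, RapGrad [11] and Katalyst [12] use $\tilde O((N\ell+\sqrt{N\ell L})\Delta/\epsilon)$ gradients. Condat and Richtárik [13] showed that the non-accelerated recursive method PAGE also benefits from a small $\ell$. For strongly convex problems with condition number $\kappa$ and full participation, ADIANA needs $\tilde O(\omega+(1+\omega/\sqrt N)\sqrt\kappa)$ rounds [15], [16].

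Our algorithm combines several known ideas. Its inner iteration is that of Katyusha [14] and ADIANA. Its nested gradient differences follow [19], [20], and its final passes use the recursive regularization of [17], [18]. The new point is that the differences are taken between proximal centers and paid for by the proximal gaps. The full set of devices then need not be visited in every subproblem.

**Lower bounds:** For components with curvature in $[-\ell,L]$, Zhou and Gu [22] proved $\Omega(\min\{\sqrt{N\ell L},L\}\Delta/\epsilon)$ queries for linear-span algorithms. Peng, Tang and Jia [23] proved $\Omega(\sqrt NL\Delta/\epsilon)$ for all randomized algorithms when $\ell=L$. Our construction uses gates and quadratic chains in the style of [21]. It takes flat zones, alternating ownership and random rotation from [25]. Modeling compression by random loss follows [16]. The noise term of our lower bound is a direct consequence of [24].

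## III. System Model and Problem formulation

### A. Federated learning

A server and $N$ devices minimize
$$f(\theta)=\sum_{i=1}^Np_if_i(\theta),\qquad \theta\in\mathbb R^d,\quad p_i>0,\quad\sum_ip_i=1,$$
starting from $\theta^0$. The goal is a point $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$.

In round $r$, a set $\mathcal A^r$ of $m$ devices is drawn uniformly, independently of the past. Each active device receives the server's message, evaluates up to $E_i^rS$ stochastic gradients, and uploads one quantized vector. As in [1], $S$ is a mini-batch size, the numbers $E_i^r$ vary with the device and the round, and the downlink is not quantized. We assume $E_i^rS\ge2$, and we let $K$ be a lower bound on the weighted harmonic mean of the budgets:
$$\sum_i\frac{p_i}{E_i^rS}\le\frac1K\qquad\text{for all }r.$$

### B. Review of FedQVR

FedQVR has a penalty parameter $\gamma$ and a control-variate stepsize $a<1$. Theorem 1 of [1] assumes $\omega\le1$, and its conditions imply $\gamma\ge2NL/(ma)$. Let $E_i^rS=K$ and $\Delta=f(\theta^0)-\inf f$. The first two terms of its bound on the average squared gradient norm are then at least $4\gamma\Delta/R$ and $51a\sigma^2/(4K)$. The theorem therefore certifies accuracy $\epsilon$ only when
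$$R=\Omega\Big(\frac{NL\Delta}{m\epsilon}+\frac{NL\Delta\sigma^2}{mK\epsilon^2}\Big).\tag{1}$$

### C. Quantized transmission

Device $i$ uploads through a random map $\mathcal Q_i^r$ with relative variance at most $\omega$ (Assumption 3). We write
$$\bar p=\max_ip_i,\quad q=\frac{m}{N(1+\omega)},\quad V=\frac{\bar p}{q},\quad A=1+\frac{\sqrt{\bar p}}{q},\quad \varsigma^2=\frac{6\sigma^2}{K},\quad\kappa=\frac L\ell .$$
For a tuple $\mathbf v=(v_i)$, let $\|\mathbf v\|_p^2=\sum_ip_i\|v_i\|^2$, and let $\nabla\mathbf f(x)=(\nabla f_i(x))_i$. The letters $c_0,C$ denote positive universal constants, and all constants in $O,\Omega,\Theta,\asymp$ are universal.

## IV. Proposed FedQAcc Algorithm and Its Theoretical Analysis

### A. Algorithm development

Device $i$ keeps a control variate $c_i$, and the server keeps $c=\sum_ip_ic_i$. Write $\mathbf c=(c_i)$. Let $\hat g_i(x)$ be the mean of $\lfloor E_i^rS/2\rfloor$ fresh stochastic gradients at $x$. All communication goes through three routines.

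- **TRACK**$(x,t)$ lasts $t$ rounds. Each active device uploads $\mathcal Q_i^r(\hat g_i(x)-c_i)$ and adds $1/(1+\omega)$ times this vector to $c_i$. The server updates $c$ accordingly.
- **GRAD**$(x,b)$ returns the average over $b$ rounds of $c+\frac Nm\sum_{i\in\mathcal A^r}p_i\mathcal Q_i^r(\hat g_i(x)-c_i)$.
- **DIFF**$(x,x',b)$ returns the average over $b$ rounds of $\frac Nm\sum_{i\in\mathcal A^r}p_i\mathcal Q_i^r(\hat g_i(x)-\hat g_i(x'))$.

A *pass* makes $H$ inexact proximal steps at a tolerance $\delta$, where $H$ is a power of two. Let $T$ and $n_0$ be the least powers of two with $T\ge192\sqrt\kappa$ and $n_0\ge4/\sqrt{\bar p}$. Set
$$n=\min\{T,n_0\},\qquad\tau=\frac{48}T,\qquad\eta=\frac\tau\ell,\qquad b=\Big\lceil6Vn+\frac{TV\varsigma^2}{\kappa\delta}\Big\rceil.\tag{2}$$

If $T>n_0$, the pass runs in *tracking mode* and refreshes the control variates several times per proximal step. Otherwise it runs in *tree mode* and refreshes them only every $J=\min\{n_0/T,H\}$ steps. In between, it estimates gradients by differences along a binary tree, with batch sizes
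$$b_j=\big\lceil2^{11}V\kappa\,j^{3/2}J^{1/2}+j^{1/2}V\varsigma^2/\delta\big\rceil,\qquad j=1,2,4,\dots,J.\tag{3}$$

**Algorithm 1: PASS$(f,L,\ell,z_0,H,\delta)$.** For $k=0,\dots,H-1$:

1. In tracking mode, call TRACK$(z_k,\lceil2/q\rceil)$.
2. In tree mode, if $J$ divides $k$, call TRACK$(z_k,\lceil2/q\rceil)$ and set $v_k=\mathrm{GRAD}(z_k,b_J)$. If it does not, let $j$ be the largest power of two dividing $k$, and set $v_k=v_{k-j}+\mathrm{DIFF}(z_k,z_{k-j},b_j)$.
3. Set $x_0=u_0=w=z_k$. For $t=0,\dots,T-1$:
   - Set $y_t=\tau u_t+\frac1nw+(1-\tau-\frac1n)x_t$.
   - Set $g_t=\mathrm{GRAD}(y_t,b)$ in tracking mode, and $g_t=v_k+\mathrm{DIFF}(y_t,z_k,b)$ in tree mode.
   - Set $u_{t+1}=u_t-\eta\big(g_t+2\ell(y_t-z_k)\big)$ and $x_{t+1}=y_t+\tau(u_{t+1}-u_t)$.
   - If $n$ divides $t+1$, draw a new anchor $w$ uniformly from $x_{t-n+1},\dots,x_t$. In tracking mode, follow this draw by TRACK$(w,\lceil2/q\rceil)$.
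4. Set $z_{k+1}=\frac1T\sum_{t<T}x_t$.

Return $z_k$ for a uniformly random $k\in\{0,\dots,H-1\}$.

One pass finds a point close to a nearly stationary point. Short additional passes then make the gradient itself small.

**Algorithm 2: FedQAcc.** Let $\lambda=1+\lceil\log_4\kappa\rceil$, $\ell_\nu=4^\nu\ell$ and $f_i^{(0)}=f_i$. Let $\delta_0=2^{-20}\epsilon$, and let $H_0$ be the least power of two with $H_0\ge\ell\Delta/\delta_0$. For $\nu\ge1$, let $\delta_\nu=\delta_0/\lambda^2$ and $H_\nu=32$. For $\nu=0,\dots,\lambda-1$, using the losses $f_i^{(\nu)}$:

1. Reset the control variates to zero (each device does so when next active). Call TRACK$(\theta^\nu,t_0)$ with $t_0=\lceil\frac Cq\ln(2+\frac{G^2+L\Delta}\epsilon)\rceil$.
2. Set $\theta^{\nu+1}=\mathrm{PASS}(f^{(\nu)},4L,\ell_\nu,\theta^\nu,H_\nu,\delta_\nu)$.
3. Set $f_i^{(\nu+1)}=f_i^{(\nu)}+\ell_\nu\|\cdot-\theta^{\nu+1}\|^2$.

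Return $\hat\theta=\theta^\lambda$.

### B. Curvature-dependent inter-device variance reduction

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$. Moreover, $f(\theta^0)-\inf f\le\Delta$ and $\|\nabla\mathbf f(\theta^0)\|_p\le G$.

**Assumption 2.** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3.** The quantizers use independent randomness. For every $z$, they satisfy $\mathbb E\mathcal Q_i^r(z)=z$ and $\mathbb E\|\mathcal Q_i^r(z)-z\|^2\le\omega\|z\|^2$, where $\omega\ge0$ is arbitrary.

The convexity condition holds automatically with $\ell=L$. The number $G$ concerns only the initial point. It enters the bound of [1] quadratically and ours logarithmically.

**Lemma 1.** Condition on the history at the start of a call. Then GRAD$(x,b)$ and DIFF$(x,x',b)$ are unbiased for $\nabla f(x)$ and $\nabla f(x)-\nabla f(x')$. Their variances are at most
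$$\frac Vb\big(\|\mathbf c-\nabla\mathbf f(x)\|_p^2+\varsigma^2\big)\quad\text{and}\quad\frac Vb\big(\|\nabla\mathbf f(x)-\nabla\mathbf f(x')\|_p^2+\varsigma^2\big),\tag{4}$$
respectively. The control variates $\mathbf c^+$ produced by TRACK$(x,t)$ satisfy
$$\mathbb E\|\mathbf c^+-\nabla\mathbf f(x)\|_p^2\le e^{-qt}\|\mathbf c-\nabla\mathbf f(x)\|_p^2+\varsigma^2.\tag{5}$$

All proximal subproblems $f+\ell\|\cdot-z\|^2$ have the same Bregman divergence,
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle+\ell\|x-y\|^2 .$$

**Lemma 2.** For all $x,x',y$, we have $D(x,y)\ge\frac\ell2\|x-y\|^2$ and
$$\|\nabla\mathbf f(x)-\nabla\mathbf f(y)\|_p^2\le8LD(x,y),\qquad\|\nabla\mathbf f(x)-\nabla\mathbf f(x')\|_p^2\le16L\big(D(x,y)+D(x',y)\big).\tag{6}$$

Lemma 2 explains the gain. A typical proximal step lowers $f$ by $\epsilon/\ell$ and has length $\sqrt\epsilon/\ell$. Smoothness bounds the squared change of the local gradients by $\kappa^2\epsilon$, whereas (6) bounds it by order $\kappa\epsilon$.

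### C. Convergence analysis

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\epsilon\le\ell\Delta$. Then FedQAcc returns $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$ after
$$R=O\Big(\frac{\sqrt{\ell L}\,\Delta}{\epsilon}A+\frac{\ell\Delta V\sigma^2}{K\epsilon^2}+R_0\Big)\tag{7}$$
rounds, where
$$R_0=\frac{\lambda^3V\sigma^2}{K\epsilon}+\frac\lambda q\ln\Big(2+\frac{G^2+L\Delta}\epsilon\Big),\qquad\lambda=1+\lceil\log_4\kappa\rceil .$$
For $p_i=1/N$, we have $A=1+(1+\omega)\sqrt N/m$ and $V=(1+\omega)/m$.

**Remark 1.** If $\omega\le1$, then $A$ and $V$ are $O(N/m)$ for all weights. So the two main terms of (7) never exceed the order of (1). Unlike the bound of [1], which averages over rounds, our $K$ refers to the worst round.

**Remark 2.** Placing an accelerated variance-reduced solver inside a proximal-point loop leaves an extra term of order $\ell\Delta/(q\epsilon)$, as the bounds of [11], [12], [16] show. Theorem 1 has no such term. For example, take $\sigma=0$, $\omega\le1$, balanced weights and $m=\kappa=\sqrt N$. In units of $\ell\Delta/\epsilon$, the FedQVR bound is $N$. DASHA-PP and the proximal-point approach both give $N^{1/2}$, while Theorem 1 gives $N^{1/4}$.

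**Remark 3.** Any larger value of $\ell$, up to $L$, is also valid. In particular, for convex local losses and $\epsilon\le L\Delta$, the choice $\ell=\epsilon/\Delta$ gives $R=O(A\sqrt{L\Delta/\epsilon}+R_0)$.

For coarse quantizers, buffering on the devices removes $\omega$ from the leading noise term.

**Corollary 1.** With buffered versions of GRAD and DIFF, Theorem 1 holds with $V$ replaced by $\bar pN/m$ and $A$ replaced by $q^{-1}\ln(e(1+\omega))$.

## V. A Matching Lower Bound

We now consider any randomized algorithm in the model of Section III. Devices may keep any state and choose their query points adaptively, so local SGD steps are allowed. The server may broadcast anything, and it must produce the output.

**Theorem 2.** Let $N\ge2$, $p_i=1/N$, $E_i^rS=K$, $\omega\ge0$, $\epsilon\le c_0\ell\Delta$ and $G^2\ge C(L\Delta+N\epsilon)$. Suppose an $R$-round algorithm achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$ on every instance, of any dimension, that satisfies Assumptions 1–3. Then
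$$R=\Omega\Big(\frac{\sqrt{\ell L}\,\Delta}{\epsilon}\Big(1+\frac{(1+\omega)\sqrt N}m\Big)+\frac{\ell\Delta\sigma^2}{mK\epsilon^2}\Big).\tag{8}$$
The first term remains necessary if queries return exact values and gradients, the server chooses the active devices, and each upload that is not erased reveals the sender's entire state.

Taking $m=1$ and $\omega=0$ in the last statement gives the finite-sum bound announced in Section I. Comparing (7) and (8) gives the following.

**Corollary 2.** In the setting of Theorem 2, suppose also that
$$\lambda^3\epsilon\le\ell\Delta,\qquad\lambda\epsilon\ln\Big(2+\frac{G^2+L\Delta}\epsilon\Big)\le\sqrt{\frac{\ell L}N}\,\Delta .$$
If $\omega\le1$ (the range considered in [1]) or $\sigma=0$, then the optimal number of rounds equals the expression in (8) up to universal constants.

The two added conditions make $R_0$ of lower order. They do not involve $\sigma$, $K$, $m$ or $\omega$.

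## VI. Conclusion

We have determined the round complexity of quantized nonconvex FL for every ratio of negative to positive curvature. The noise-free term scales with $\sqrt{\ell L}$ and the noise term with $\ell$.

The results have limits. The upper bound is for a new algorithm, which spends the local budget on mini-batches, and not for FedQVR itself. Its constants are large and we have not tested it numerically. The lower bound concerns balanced weights, high dimension and the worst quantizer allowed by Assumption 3. When $\omega\gg1$ and $\sigma>0$, Theorem 1 attains the first term of (8) and Corollary 1 attains the second, but we do not attain both at once.

# Supplementary Materials

## VII. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In each round of GRAD or DIFF, device $i$ quantizes an unbiased estimate of a fixed vector $v_i$. The variance $\sigma_i^2$ of this estimate is at most $2\sigma^2/\lfloor E_i^rS/2\rfloor\le6\sigma^2/(E_i^rS)$. Hence $\sum_ip_i\sigma_i^2\le\varsigma^2$.

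The aggregate is unbiased. Sampling without replacement contributes at most $\frac Nm\sum_ip_i^2\|v_i\|^2$ to its variance. Gradient noise and quantization contribute at most $\frac Nm\sum_ip_i^2(\omega\|v_i\|^2+(1+\omega)\sigma_i^2)$. The total is at most $V(\|\mathbf v\|_p^2+\varsigma^2)$, and averaging $b$ independent rounds gives (4).

For TRACK, let $a=1/(1+\omega)$, so that $a^2\omega=a(1-a)$. Write $g=\nabla f_i(x)$. For an active device, the expectation over the quantizer satisfies
$$\mathbb E\|c_i^+-g\|^2\le\|(1-a)(c_i-g)+a(\hat g_i-g)\|^2+a(1-a)\|\hat g_i-c_i\|^2=(1-a)\|c_i-g\|^2+a\|\hat g_i-g\|^2.$$
A device is active with probability $m/N$. So one round multiplies the weighted squared error by at most $1-q$ and adds at most $q\varsigma^2$. Iterating gives (5). ∎

**Proof of Lemma 2.** The function $h_i=f_i+\frac\ell2\|\cdot\|^2$ is convex and $2L$-smooth. Its Bregman divergence $D_i$ therefore satisfies $\|\nabla h_i(x)-\nabla h_i(y)\|^2\le4LD_i(x,y)$. It follows that
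$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le8LD_i(x,y)+2\ell^2\|x-y\|^2.$$
Since $D(x,y)=\sum_ip_iD_i(x,y)+\frac\ell2\|x-y\|^2$, the first two claims follow. The last follows from the triangle inequality through $y$. ∎

## VIII. Proof of Theorem 1

### A. Proof Outline

Lemma 3 analyzes one inner loop. Lemma 4 shows that, over a pass, the estimation errors are paid for by the proximal gaps. Lemma 5 counts rounds. The main proof telescopes these bounds and links the passes.

### B. Key lemmas

In these lemmas, $f,L,\ell,\kappa,H,\delta$ refer to a single pass. Its losses and starting point may depend on earlier passes, and expectations are unconditional. Define
$$F_k=f+\ell\|\cdot-z_k\|^2,\quad\phi_k=F_k-\min F_k,\quad\Gamma=\sum_{k<H}\mathbb E\phi_k(z_k),\quad\Phi=\sum_{k<H}\mathbb E\phi_k(z_{k+1}).$$
Let $w_t$ be the anchor used in iteration $t$ of step $k$, and let $w_k^+$ be the last anchor drawn in that step. Put
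$$\mathcal D_k=\frac1n\sum_{t<T}\big(D(x_t,y_t)+D(w_t,y_t)\big).$$

**Lemma 3.** Let $e$ be a vector determined before the inner loop of step $k$. Put $F=F_k+\langle e,\cdot\rangle$ and $\phi=F-\min F$. Suppose that each $\xi_t=g_t+2\ell(y_t-z_k)-\nabla F(y_t)$ has conditional mean zero. Then
$$\mathbb E\big[48\phi(z_{k+1})+\phi(w_k^+)+\mathcal D_k\big]\le3\,\mathbb E\phi(z_k)+\frac1{16L}\sum_{t<T}\mathbb E\|\xi_t\|^2.\tag{9}$$

**Lemma 4.** Suppose that at the start of the pass
$$\mathbb E\|\mathbf c-\nabla\mathbf f(z_0)\|_p^2\le\delta+\varsigma^2.\tag{10}$$
Then $\Phi\le\frac12\Gamma+43H\delta/\ell$.

**Lemma 5.** A pass uses $O\big(H(\sqrt\kappa A+V\varsigma^2/\delta)+1/q\big)$ rounds.

### C. Main proof of Theorem 1

*One pass.* By the definition of $\phi_k$,
$$f(z_{k+1})+\ell\|z_{k+1}-z_k\|^2=f(z_k)-\phi_k(z_k)+\phi_k(z_{k+1}).$$
Let $\bar\Delta=\mathbb E[f(z_0)-\inf f]$. Under (10), summing over $k$ and applying Lemma 4 gives
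$$\tfrac12\Gamma+\ell\sum_{k<H}\mathbb E\|z_{k+1}-z_k\|^2\le\bar\Delta+43H\delta/\ell.\tag{11}$$

*Linking the passes.* We return to the original $L$ and $\ell$. For $\nu<\lambda$ we have $\ell_\nu\le4L$. Each $f_i^{(\nu)}$ is $\ell_\nu$-weakly convex and has smoothness at most $L+\frac23\ell_\nu\le4L$. So every pass is called with valid parameters.

Define
$$\Delta_\nu=\mathbb E[f^{(\nu)}(\theta^\nu)-\inf f^{(\nu)}],\qquad X_\nu=\ell_\nu\Delta_\nu/H_\nu+43\delta_\nu .$$
Since $\theta^{\nu+1}$ is a uniformly chosen center, $\Delta_{\nu+1}$ equals $\Gamma/H_\nu$ for pass $\nu$. If (10) holds for that pass, then (11) and the Cauchy–Schwarz inequality give
$$\ell_\nu\Delta_{\nu+1}\le2X_\nu,\qquad\ell_\nu^2\,\mathbb E\|\theta^{\nu+1}-\theta^\nu\|^2\le H_\nu^2X_\nu.\tag{12}$$
We have $X_0\le44\delta_0$, and (12) gives $X_{\nu+1}\le X_\nu/4+43\delta_0/\lambda^2$. Taking square roots and summing,
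$$\sum_\nu\sqrt{X_\nu}\le28\sqrt{\delta_0}.\tag{13}$$

*Verification of (10).* We use induction on $\nu$. We have
$$\|\nabla\mathbf f^{(\nu)}(\theta^\nu)\|_p\le G+4L\sum_{\mu<\nu}\|\theta^{\mu+1}-\theta^\mu\|.$$
By (12) and (13) for the earlier passes, the root mean square of the right side is $G+O(L\Delta/\sqrt\epsilon)$. By (5), the $t_0$ warm-up rounds then ensure (10), provided $C$ is large enough.

*The output.* Since $\ell_{\lambda-1}\ge L$, the function $f^{(\lambda)}$ is $4\ell_{\lambda-1}$-smooth. Hence
$$\mathbb E\|\nabla f^{(\lambda)}(\theta^\lambda)\|^2\le8\ell_{\lambda-1}\Delta_\lambda\le16X_{\lambda-1}.$$
Also,
$$\|\nabla f(\theta^\lambda)-\nabla f^{(\lambda)}(\theta^\lambda)\|\le2\sum_{\nu<\lambda}\ell_\nu\|\theta^\lambda-\theta^{\nu+1}\|\le\frac23\sum_{\mu=1}^{\lambda-1}\ell_\mu\|\theta^{\mu+1}-\theta^\mu\|.$$
By Minkowski's inequality, (12) and (13),
$$\big(\mathbb E\|\nabla f(\hat\theta)\|^2\big)^{1/2}\le\big(4+\tfrac{64}3\big)\,28\sqrt{\delta_0}\le\sqrt\epsilon .$$

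*Round count.* By Lemma 5, pass 0 costs the two main terms of (7) plus $O(1/q)$. Pass $\nu\ge1$ costs $O(2^{-\nu}\sqrt\kappa A+\lambda^2V\varsigma^2/\epsilon+1/q)$. Adding the $\lambda t_0$ warm-up rounds and using $\ell\Delta\ge\epsilon$ gives (7). ∎

## IX. Proof of Corollary 1

Let $V_0=\bar pN/m$. Implement a call with batch size $b$ in three phases, each of $b'=\max\{b,\lceil q^{-1}\ln(e(1+\omega))\rceil\}$ rounds.

1. Each device accumulates $N/(mb')$ times its unquantized estimates of $v_i$ in a buffer $\hat v_i$.
2. The devices run the TRACK update toward the fixed vectors $\hat v_i$, using temporary control variates that start at zero.
3. They run the GRAD estimator for $\sum_ip_i\hat v_i$ with these temporary control variates.

For a GRAD call, the server adds $c$ to the result.

By the proof of Lemma 1 with $\omega=0$, the sum $\sum_ip_i\hat v_i$ is unbiased with variance at most $\frac{V_0}{b'}(\|\mathbf v\|_p^2+\varsigma^2)$. Since $b'\ge N/m$, we also have $\mathbb E\|\hat{\mathbf v}\|_p^2\le2(\|\mathbf v\|_p^2+\varsigma^2)$. The last two phases add no bias, and they add variance at most
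$$\frac V{b'}e^{-qb'}\,\mathbb E\|\hat{\mathbf v}\|_p^2\le\frac{2V_0}{b'}\big(\|\mathbf v\|_p^2+\varsigma^2\big).$$

Thus (4) holds with $3V_0$ in place of $V$, and we use this value in (2) and (3). The error analysis is unchanged. Each proximal step makes at most $T+1=O(\sqrt\kappa)$ such calls, which gives the stated round count. ∎

## X. Proofs of Lemmas 3–5

**Proof of Lemma 3.** The function $F$ is $3L$-smooth and convex, with Bregman divergence $D$. Let $z^\star$ be its minimizer, and let $l_t$ be its linearization at $y_t$. Put $\beta=1-\tau-1/n$. By (2), $\tau\le\frac14$, $\beta\ge\frac12\ge\frac1n$ and $\tau\eta\le1/(16L)$.

Since $x_{t+1}=\tau u_{t+1}+\frac1nw_t+\beta x_t$, smoothness gives
$$F(x_{t+1})\le\tau l_t(u_{t+1})+\tfrac1n\big(F(w_t)-D(w_t,y_t)\big)+\beta\big(F(x_t)-D(x_t,y_t)\big)+\tfrac{3L\tau^2}2\|u_{t+1}-u_t\|^2.$$
By convexity, $l_t(u_{t+1})\le\min F+\langle\nabla F(y_t),u_{t+1}-z^\star\rangle$. As $\nabla F(y_t)=(u_t-u_{t+1})/\eta-\xi_t$, the expectation of this inner product is
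$$\frac1{2\eta}\mathbb E\big[\|u_t-z^\star\|^2-\|u_{t+1}-z^\star\|^2-\|u_{t+1}-u_t\|^2\big]+\eta\,\mathbb E\|\xi_t\|^2.$$

The terms in $\|u_{t+1}-u_t\|^2$ have a nonpositive total coefficient. Also $\frac\tau{2\eta}\|u_0-z^\star\|^2=\frac\ell2\|z_k-z^\star\|^2\le\phi(z_k)$. Summing over $t$ yields
$$\mathbb E\Big[\sum_{t=1}^T\phi(x_t)+\mathcal D_k\Big]\le\mathbb E\Big[\beta\sum_{t<T}\phi(x_t)+\frac1n\sum_{t<T}\phi(w_t)+\phi(z_k)+\frac1{16L}\sum_{t<T}\|\xi_t\|^2\Big].$$
The rule for drawing anchors gives
$$\frac1n\sum_{t<T}\mathbb E\phi(w_t)=\mathbb E\phi(z_k)+\frac1n\sum_{t<T}\mathbb E\phi(x_t)-\mathbb E\phi(w_k^+).$$
Finally, $\sum_{t=1}^T\phi(x_t)\ge\sum_{t<T}\phi(x_t)-\phi(z_k)$, and convexity gives $\tau\sum_{t<T}\phi(x_t)\ge48\phi(z_{k+1})$. Substituting these three relations proves (9). ∎

**Proof of Lemma 4.** We use two preliminary bounds. Applying (6) with $y$ the minimizer of $F_k$ gives
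$$\|\nabla\mathbf f(x)-\nabla\mathbf f(x')\|_p^2\le16L\big(\phi_k(x)+\phi_k(x')\big).\tag{14}$$

Next, let $o_1,\dots,o_I$ be the points at which the pass calls TRACK, and set $o_0=z_0$. Let $\Xi_h=\mathbb E\|\mathbf c-\nabla\mathbf f(o_h)\|_p^2$ just after call $h$, with $\Xi_0$ the left side of (10). Let $Y_h=\mathbb E\|\nabla\mathbf f(o_h)-\nabla\mathbf f(o_{h-1})\|_p^2$. Since $2e^{-2}\le\frac12$, (5) gives $\Xi_h\le\frac12(\Xi_{h-1}+Y_h)+\varsigma^2$. Therefore
$$\sum_{h=1}^I\Xi_h\le\delta+\sum_{h=1}^IY_h+3I\varsigma^2.\tag{15}$$

*Tracking mode.* Apply Lemma 3 with $e=0$, and let $P$ be the sum over $k$ of the left side of (9).

By (6) with $y=y_t$, the anchor changes in step $k$ contribute at most $16L\,\mathbb E\mathcal D_k$ to $\sum_hY_h$. By (14), the move from $w_k^+$ to $z_{k+1}$ contributes at most $16L\,\mathbb E[\phi_k(w_k^+)+\phi_k(z_{k+1})]$. Thus $\sum_hY_h\le16LP$. Also $I\le2HT/n$.

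Let $h$ be the latest TRACK call before iteration $t$, so that $o_h=w_t$. By (4) and (6),
$$\mathbb E\|\xi_t\|^2\le\frac Vb\big(2\Xi_h+16L\,\mathbb ED(w_t,y_t)+\varsigma^2\big).$$
Each call serves at most $n$ iterations. Using (15) and (2),
$$\sum_{k,t}\mathbb E\|\xi_t\|^2\le\frac{Vn}b(2\delta+48LP)+\frac{13HTV\varsigma^2}b\le8LP+14H\kappa\delta.$$
So (9) gives $P\le3\Gamma+P/2+H\delta/\ell$. Since $48\Phi\le P<\infty$, the claim follows.

*Tree mode.* Here $n=T$ and $w_t=z_k$. Apply Lemma 3 with $e=e_k:=v_k-\nabla f(z_k)$. By (4), (6) and (2),
$$\frac1{16L}\sum_{t<T}\mathbb E\|\xi_t\|^2\le\frac{Vn}{2b}\mathbb E\mathcal D_k+\frac\delta{16\ell}\le\mathbb E\mathcal D_k+\frac\delta{16\ell}.$$
Hence $\mathbb E\phi(z_{k+1})\le\frac1{16}\mathbb E\phi(z_k)+\frac\delta{2\ell}$.

We convert this to a bound on $\phi_k$. If $\hat z$ minimizes $F_k$, strong convexity gives
$$\phi_k(x)\le\phi(x)+\|e_k\|\,\|x-\hat z\|\le\phi(x)+\tfrac12\phi_k(x)+\|e_k\|^2/\ell.$$
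Thus $\phi_k\le2\phi+2\|e_k\|^2/\ell$. The same bound holds with $\phi$ and $\phi_k$ exchanged. It follows that
$$\Phi\le\frac14\Gamma+\frac9{4\ell}\sum_{k<H}\mathbb E\|e_k\|^2+\frac{H\delta}\ell.\tag{16}$$

It remains to bound the errors $e_k$. Each $e_k$ is a sum of errors of calls made in line 2 of Algorithm 1. These errors have conditional mean zero, so their variances add. A call with batch size $b_j$ enters at most $j$ of the $e_k$, and there are at most $H/j$ such calls.

Let $Z=\sum_{k<H}\mathbb E\|\nabla\mathbf f(z_{k+1})-\nabla\mathbf f(z_k)\|_p^2$. By (14), $Z\le16L(\Gamma+\Phi)$.

For fixed $j<J$, the index intervals $[k-j,k)$ of the DIFF calls are disjoint. By (4) and the Cauchy–Schwarz inequality, the variances of these calls sum to at most $\frac V{b_j}(jZ+H\varsigma^2/j)$. For $j=J$, we have $\sum_hY_h\le JZ$ and $I=H/J$. So (15) bounds the sum of the GRAD variances by $\frac V{b_J}(\delta+JZ+4H\varsigma^2/J)$.

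Using (3) and $\sum_{i\ge0}2^{-i/2}\le4$, we obtain
$$\sum_{k<H}\mathbb E\|e_k\|^2\le\sum_j\frac V{b_j}\big(j^2(Z+\delta)+4H\varsigma^2\big)\le\frac{Z+\delta}{2^9\kappa}+16H\delta\le\frac\ell{32}(\Gamma+\Phi)+17H\delta.$$
Substituting into (16) gives $\Phi\le\frac{41}{119}\Gamma+43H\delta/\ell$. ∎

**Proof of Lemma 5.** We have $T\asymp\sqrt\kappa$, $n_0\asymp1/\sqrt{\bar p}$ and $Vn_0\asymp\sqrt{\bar p}/q$. The inner loops use $HTb=O(H(\sqrt\kappa A+V\varsigma^2/\delta))$ rounds. In either mode there are $O(1+HT/n_0)$ calls to TRACK, which use $O(1/q+H\sqrt\kappa A)$ rounds. The tree uses at most
$$\sum_j\frac Hjb_j=O\big(H(1+V\kappa J+V\varsigma^2/\delta)\big)$$
rounds, and $V\kappa J\le V\kappa n_0/T=O(\sqrt\kappa A)$. ∎

## XI. Proof of Theorem 2

Symbols introduced in this section are local to it. Subsections A–D prove the first term of (8), using exact gradients.

### A. The hard function

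Fix integers $B,n\ge1$ and $1\le M\le N/2$ with $Mn\ge8$. Fix a real $s\in[1,M]$, and require that $n=1$ or $s=1$. The variable $x$ has coordinates $x_{k,j,h}$, indexed by a *block* $k\in[B]$, a *strand* $j\in[M]$ and a *position* $h\in[n]$.

We use three scalar functions.

- $\Psi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$.
- $\chi$ is the convex function with $\chi(0)=0$ and $\chi'(z)=\min\{(z-\frac14)_+,1\}$.
- $W_a(z)=\frac12(|z|-a)_+^2$.

Put $\iota=1/(64n)$ and $a_0=1$. Define the gates
$$t_k=\frac1{Mn}\sum_{j,h}\Psi(x_{k,j,h}),\qquad a_k=\Psi(t_k),$$
and the links
$$\psi_{k,j,1}=s\big[\chi(a_{k-1}-x_{k,j,1}/s)-\chi(a_{k-1})\big],\qquad\psi_{k,j,h}=nW_{2\iota}(x_{k,j,h}-x_{k,j,h-1})\quad(h\ge2).$$

Split the devices as evenly as possible into $2M$ groups, labeled $(j,e)\in[M]\times\{0,1\}$. Each group has total weight $P_{j,e}\ge1/(4M)$. A device $i$ in group $(j,e)$ has the loss
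$$g_i=g_0+\frac1{MP_{j,e}}\sum_k\ \sum_{h\equiv e\ (\mathrm{mod}\ 2)}\psi_{k,j,h},\qquad g_0=\sum_k\Big[-2a_{k-1}+\frac1M\sum_{j'}W_1(x_{k,j',1})\Big].$$
The average loss is $g=g_0+\frac1M\sum_{k,j,h}\psi_{k,j,h}$.

**Lemma 6.**

(a) The curvature of each $g_i$ lies in $\big[-C\frac s{Mn},\,C(\frac ns+\frac s{Mn})\big]$. If $B=1$, it lies in $[0,Cn/s]$.

(b) We have $g(0)-\inf g\le4B$ and $\|\nabla g_i(0)\|\le3$. The function $\langle\nabla g(x),x\rangle$ is bounded below.

(c) If $t_B<\frac12$, then $\|\nabla g(x)\|\ge\zeta:=1/(256\sqrt{Mn})$.

**Proof.** (a) The gradients are locally Lipschitz, and second derivatives are understood almost everywhere. We have $\|\nabla a_k\|^2\le C/(Mn)$ and $\|\nabla^2a_k\|\le C/(Mn)$.

Let $v=\nabla(a_{k-1}-x_{k,j,1}/s)$. The Hessian of $\psi_{k,j,1}$ is $s\chi''vv^\top$ plus a matrix of norm $O(s/(Mn))$. The first matrix is positive semidefinite, with norm $O(1/s+s/(Mn))$. The other links are convex, have total curvature at most $4n$, and occur only when $s=1$. The $W_1$ terms are convex with curvature at most $1/M\le1/s$.

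Each term involves at most two consecutive blocks, so summing over $k$ at most doubles these bounds. If $B=1$, the only gate that appears is the constant $a_0$.

(b) We have $\psi_{k,j,1}\ge-(x_{k,j,1})_+$ and $W_1(z)-z_+\ge-\frac32$. So $g\ge-\frac72B$, while $g(0)=-2$. At the origin only the links $\psi_{1,j,1}$ have a nonzero gradient, of norm $\frac34$.

For the last claim, note that $zW_a'(z)\ge0$ and $z(W_1'(z)-\chi'(\cdot))\ge-1$. The remaining terms of $\langle\nabla g(x),x\rangle$ are bounded, because $\chi'$ and $z\Psi'(z)$ are bounded.

(c) Let $\varphi:\mathbb R\to[0,1]$ be nonincreasing and zero on $[1,\infty)$. For a block $k$, write $\varphi_{j,h}=\varphi(x_{k,j,h})$ and
$$Z_k=-\sum_{j,h}\varphi_{j,h}\,\partial_{k,j,h}g\le\sqrt{Mn}\,\|\nabla g\|.$$
Differentiation gives
$$\begin{aligned}Z_k={}&\frac1M\sum_j\varphi_{j,1}\big[\chi'(a_{k-1}-x_{k,j,1}/s)-W_1'(x_{k,j,1})\big]\\&+\frac nM\sum_j\sum_{h\ge2}\big|W_{2\iota}'(x_{k,j,h}-x_{k,j,h-1})\big|\,|\varphi_{j,h}-\varphi_{j,h-1}|+\mu_k\sum_{j,h}\varphi_{j,h}\,\partial_{k,j,h}a_k .\end{aligned}\tag{17}$$
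Here $\mu_B=0$, and for $k<B$,
$$\mu_k=2-\frac sM\sum_j\big[\chi'(a_k-x_{k+1,j,1}/s)-\chi'(a_k)\big]\ge1-\frac1M\sum_j(-x_{k+1,j,1}-1)_+.$$
Every summand of the first two sums in (17) is nonnegative, and $\partial_{k,j,h}a_k\ge0$.

Now let $k$ be the first block with $t_k<\frac12$, so that $a_{k-1}=1$.

*Case $\mu_k<0$.* Apply (17) to block $k+1$ with $\varphi(z)=\min\{(-z)_+,1\}$. The last sum vanishes because $\varphi\Psi'=0$. Hence $Z_{k+1}\ge\frac1M\sum_j(-x_{k+1,j,1}-1)_+>1$.

*Case $\mu_k\ge0$.* Let $\varphi$ be $1$ on $(-\infty,\frac12]$, zero on $[\frac58,\infty)$, and linear in between. Since $t_k<\frac12$, at least half of the strands contain a coordinate with $\varphi_{j,h}=1$. Consider such a strand.

- If $\varphi_{j,1}\ge\frac12$, then $\chi'(1-x_{k,j,1}/s)\ge\frac18$. The strand contributes at least $1/(16M)$ to the first sum.
- Otherwise, the increments $d_h=|\varphi_{j,h}-\varphi_{j,h-1}|$ add up to at least $\frac12$. As $\varphi$ is $8$-Lipschitz, the strand contributes to the second sum at least
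$$\frac n{8M}\sum_h(d_h-16\iota)_+^2\ge\frac1{8M}\Big(\frac12-16n\iota\Big)^2=\frac1{128M}.$$

So $Z_k\ge1/256$. In both cases $\|\nabla g\|\ge\zeta$. ∎

### B. Embedding in high dimension

We make distant queries uninformative without adding negative curvature. Let $\Lambda$ be the smoothness bound given by Lemma 6(a). For $U\in\mathbb R^{d\times BMn}$ with $\|U\|\le1$, put $b_i(\theta)=g_i(U^\top\theta)$.

Choose $\rho$, independently of $U$ and $d$, so large that
$$|b_i(\theta)|\le\Lambda\max\{\rho,\|\theta\|\}^2,\qquad\|\nabla b_i(\theta)\|\le2\Lambda\max\{\rho,\|\theta\|\},$$
and also $\Lambda\rho\ge\zeta$ and $\langle\nabla g(x),x\rangle\ge-\rho\zeta/12$ for all $x$. Define
$$\tilde f_i(\theta)=b_i(\theta)+\Lambda\rho^2\,\chi\Big(\frac{2\Lambda\|\theta\|^2-b_i(\theta)}{\Lambda\rho^2}-3\Big).$$

On $\|\theta\|\le\rho$, we have $\tilde f_i=b_i$. On $\|\theta\|\ge3\rho$, it equals $2\Lambda\|\theta\|^2$ plus a constant that does not depend on $U$.

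The Hessian of $\tilde f_i$ is a convex combination of $\nabla^2b_i$ and $4\Lambda I$, plus a positive semidefinite matrix of norm at most $324\Lambda$. So Lemma 6(a) holds for $\tilde f_i$ with a larger $C$. Since $\tilde f_i\ge b_i$, the average $\tilde f$ has initial gap at most $4B$.

If $U$ has orthonormal columns, we claim that
$$\|\nabla\tilde f(\theta)\|\ge\zeta/12\qquad\text{whenever }t_B(U^\top\theta)<\tfrac12\text{ or }\|\theta\|\ge3\rho.\tag{18}$$
The second case is immediate. In the first, write
$$\nabla\tilde f=U\nabla g+v,\qquad v=\frac1N\sum_i\chi_i'\,(4\Lambda\theta-\nabla b_i),$$
where $\chi_i'\in[0,1]$ is the value of $\chi'$ for device $i$. If $\|v\|\le\zeta/2$, use Lemma 6(c). Otherwise $\|\theta\|\ge\rho$, and the bound on $\nabla b_i$ gives $\langle v,\theta\rangle\ge\|v\|\|\theta\|/3$. The radial component of $\nabla\tilde f$ is then at least $\zeta/6-\zeta/12$, which proves (18).

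### C. Bounding the progress of an algorithm

Draw $U$ uniformly among matrices with orthonormal columns. Use the quantizer that returns $(1+\omega)z$ with probability $1/(1+\omega)$, and otherwise *erases* the upload and returns $0$. It satisfies Assumption 3. An active device *delivers* if its upload is not erased.

We maintain a *public set* of coordinates, initially empty. It consists of all blocks before a current block $k$, together with a prefix of each strand of block $k$. These prefixes contain at most $Mn/8$ coordinates in total.

The *private set* of a device in group $(j,e)$ is the public set, possibly with one more coordinate. If $(k,j,h)$ is the first nonpublic coordinate of strand $j$ and $h\equiv e\pmod 2$, that coordinate is added.

At the end of a round, the private sets of the delivering devices become public. If block $k$ then has more than $Mn/8$ public coordinates, the whole block becomes public and block $k+1$ becomes current. Once all blocks are public, the sets stay fixed. Public and private sets only grow.

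*Locality.* Consider the open set on which every coordinate outside the private set of device $i$ has absolute value below $\iota$. On this set, $g_i$ does not depend on those coordinates, for the following reasons.

- The functions $\Psi$ and $W_1$ vanish at those coordinates.
- Every $k'\ge k$ has $t_{k'}\le\frac18+\frac1{Mn}\le\frac14$. So $a_{k'}=0$, and the first links of all later blocks vanish.
- Every link between two such coordinates vanishes.
- The remaining links that involve such a coordinate lead to the first nonprivate position of a strand in block $k$. They belong to another strand or have the other parity, so they do not appear in $g_i$.

*An ideal run.* Answer each query of device $i$ from $\tilde f_i$ with the columns of $U$ outside its private set replaced by zero. By locality, this agrees with the true answer unless the query $\theta$ is *bad*. This means that $\|\theta\|<3\rho$ and $|\langle u,\theta\rangle|\ge\iota$ for a column $u$ outside the private set. Treat the output as one more query, whose private set is the public set.

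Fix a column $u$. In the ideal run, the server receives nothing that depends on $u$ until $u$ becomes public. Hence, as long as $u$ is outside a device's private set, that device's queries are functions of the other columns and of randomness independent of $U$. So is the event that $u$ is still outside this set.

Given the other columns, $u$ is uniform on the unit sphere of a subspace of dimension $d-BMn+1$. By Markov's inequality, a given query is bad because of $u$ with probability at most $9\rho^2/(\iota^2(d-BMn+1))$. There are at most $mKR+1$ queries. For large $d$, with probability at least $\frac34$ none is bad, and then the true and ideal runs coincide.

*Counting.* In one round, deliveries add at most one coordinate per strand and at most one per delivering device. The expected number added is therefore at most $\min\{M,m/(1+\omega)\}$. Making all blocks public needs more than $BMn/8$ such additions. Suppose that
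$$R\le\frac{BMn}{32\min\{M,m/(1+\omega)\}}.\tag{19}$$
By Markov's inequality, all blocks become public with probability at most $\frac14$. So with probability at least $\frac12$, the output has $t_B\le\frac18$ or norm at least $3\rho$. By (18), there is a fixed $U$ for which
$$\mathbb E\|\nabla\tilde f(\hat\theta)\|^2\ge\tfrac12(\zeta/12)^2.\tag{20}$$

### D. Choice of parameters

If $M\ge\max\{8,\kappa\}$, take $n=1$ and $s=\sqrt{M/\kappa}$. Otherwise take $s=1$ and $n=8\lceil\sqrt{\kappa/M}\rceil$. In both cases $n/s\asymp\sqrt{\kappa/M}$, so the curvature of $\tilde f_i$ lies in $[-C/\sqrt{\kappa M},\,C\sqrt{\kappa/M}]$.

Set $\theta^0=0$ and
$$f_i(\theta)=\frac{\alpha^2}\gamma\tilde f_i\Big(\frac{\gamma\theta}\alpha\Big),\qquad\alpha=\frac{24\sqrt\epsilon}\zeta,\qquad\gamma=\frac{\sqrt{M\ell L}}C,\qquad B=\Big\lfloor\frac{\gamma\Delta}{4\alpha^2}\Big\rfloor.$$
The curvature of $f_i$ lies in $[-\ell,L]$, and the initial gap is at most $\Delta$. Since $\alpha^2\asymp Mn\epsilon=O(N\epsilon+L\Delta)$, the initial gradients have norm at most $G$.

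If $s=1$, then $\alpha^2/\gamma\asymp\epsilon/\ell$, so $B\ge1$ when $c_0$ is small enough. If $n=1$ and the formula gives $B=0$, then $\sqrt{M\ell L}\,\Delta/\epsilon=O(M)$. In that case use instead $B=1$, $s=M$ and $\gamma=ML/C$. By Lemma 6(a), these losses are convex and $L$-smooth, and the gap is $O(\epsilon/L)\le\Delta$.

In every case,
$$BMn=\Omega\big(\sqrt{M\ell L}\,\Delta/\epsilon\big).$$
Under (19), inequality (20) gives $\mathbb E\|\nabla f(\hat\theta)\|^2\ge2\epsilon$. So a successful algorithm violates (19). The choice $M=1$ gives $R=\Omega(\sqrt{\ell L}\,\Delta/\epsilon)$. The choice $M=\lfloor N/2\rfloor$ gives $R=\Omega\big((1+\omega)\sqrt{N\ell L}\,\Delta/(m\epsilon)\big)$.

The argument did not use how the active devices are chosen or what a delivered message contains. It applies to function values as well as gradients. This proves the last statement of the theorem.

### E. The noise term

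We use the following result of Arjevani et al. [24]. For $\epsilon\le c_0\ell\Delta$, consider $\ell$-smooth functions of any dimension with initial gap at most $\Delta$, and unbiased gradient oracles with variance at most $\sigma^2$. Any randomized algorithm that achieves $\mathbb E\|\nabla f(\hat\theta)\|\le\sqrt\epsilon$ on all such instances needs $\Omega(\ell\Delta\sigma^2/\epsilon^2)$ queries.

Give every device the same such function and the identity quantizer. Assumptions 1–3 hold, since $\|\nabla f(\theta^0)\|^2\le2\ell\Delta\le G^2$. An $R$-round algorithm makes at most $mKR$ queries, so $R=\Omega(\ell\Delta\sigma^2/(mK\epsilon^2))$. Taking the largest of the three lower bounds proves (8). ∎
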